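# Fluctuations in General Coverage Models: A Universal Limit Law and Extremal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniform $\ell$-regular coverage model, each draw is a random member of a family of $\ell$-subsets of $[n]$ in which all items appear equally often. Write $m=n/\ell$. Grunbaum and Yaakobi pointed out that the expected coverage times of such models can share a leading term and still differ substantially in lower-order terms. We ask whether the models also differ in how the coverage time $T$ fluctuates. For $\ell=n^{o(1)}$ they do not. With no assumption on overlaps or symmetry, $(T-\mathbb E[T])/m$ converges to the centered Gumbel law, and a local count determines $\mathbb E[T]$ up to $o(m)$. For every $\ell=o(n)$, we prove that $\operatorname{Var}(T)\ge(\pi^2/6-o(1))m^2$, so asymptotically no model fluctuates less than the classical collector of $m$ coupons. Finally, we show that the standard deviation is always $O\big(m(w+\sqrt{w^2+4\log n})\big)$, where $w=\log(\ell^2/n)$. When $\ell$ is a proper divisor of $n$, this order is attained, and the common limit law fails whenever $\ell=n^{\beta+o(1)}$ with $0<\beta<1$.

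## I. Introduction

A coverage model is a hypergraph on a set of $n$ items. Hyperedges are drawn independently and uniformly, and the *coverage time* $T$ is the number of draws after which every item has been seen. The oldest instance is the coupon collector's problem, whose hyperedges are singletons. There the whole distribution is understood: Erdős and Rényi [2] proved that $T/n-\log n$ converges to the Gumbel law, and the variance is asymptotic to $\pi^2n^2/6$.

In DNA sequencing and storage, the coverage time is the number of reads that an experiment needs [3]. With shotgun sequencing in mind, Grunbaum and Yaakobi [1] studied draws that are contiguous windows. They placed the cyclic version within the class of *uniform $\ell$-regular models*, in which all hyperedges have size $\ell$ and all items have the same degree. Their work concerns expectations. It closes by noting a gap of order $m\log\ell$, where $m=n/\ell$, between the bounds for this class, and by calling for a study of lower-order terms.

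An expectation does not say how many reads guarantee success with a prescribed probability. We therefore ask how much the structure of a model can affect the distribution of $T$ *around* its mean. There are three answers.

1. If $\ell=n^{o(1)}$, structure only shifts the distribution. Every model has Gumbel fluctuations on the scale $m$ (Theorem 1). For $\ell\mid n$, this fails at every exponent $\ell=n^{\beta+o(1)}$ with $0<\beta<1$ (Theorem 5).
2. If $\ell=o(n)$, structure cannot make the distribution asymptotically narrower than this Gumbel law (Theorem 2).
3. Structure can make the distribution wider, and for $\ell\mid n$ we determine the largest variance up to an absolute constant (Theorems 3 and 4). It has order $m^2$ when $\ell\le n^{1/2-\epsilon}$, order $m^2\log n$ when $\ell=\sqrt n$, and order $m^2\log^2n$ when $n^{1/2+\epsilon}\le\ell<n$, for any fixed $\epsilon>0$.

Section II fixes notation, states three problems, and reviews what is known about them. Section III collects general tools. Sections IV, V and VI treat the limit law, the minimum variance and the maximum variance, respectively. Section VII lists open questions.

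## II. Definitions, Notation and Problem Statements

Let $[n]=\{0,\dots,n-1\}$ and $1\le\ell<n$. As in [1], $\mathcal U_{n,\ell}$ is the class of nonempty hypergraphs on $[n]$ whose hyperedges all have size $\ell$ and whose items all have the same degree. For $\mathcal H\in\mathcal U_{n,\ell}$ we denote this degree by $d$ and the coverage time by $T$. Throughout,
$$m=n/\ell,\qquad L=\log n .$$
Thus $\mathcal H$ has $md$ hyperedges, and a draw contains a given item with probability $1/m$.

A standard Gumbel variable $Z$ has distribution function $\Phi(y)=\exp(-e^{-y})$, mean $\gamma$ (Euler's constant) and variance $\pi^2/6$. Logarithms are natural, and the constants in $O(\cdot)$ are absolute.

**Example 1.** For $\ell\mid n$, the *partition model* consists of $m$ disjoint hyperedges. It is the classical collector of $m$ coupons, so $\mathbb E[T]=mH_m$ and $\operatorname{Var}(T)=m^2\sum_{i\le m}i^{-2}-mH_m$, where $H_m$ is the harmonic number. The *batch model* consists of all $\ell$-subsets of $[n]$.

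**Example 2.** The *cyclic window model* consists of the $n$ sets $\{i,\dots,i+\ell-1\}\bmod n$.

**Example 3.** The *Hamming model* consists of all balls of radius $r$ in $\{0,1\}^k$.

**Problem 1. The Limit Law Problem.** Determine for which $\ell=\ell(n)$ the variable $(T-\mathbb E[T])/m$ has the same limit law for all sequences of models in $\mathcal U_{n,\ell}$.

Every model satisfies $\mathbb E[T]\le m(L+1)$ [1]. For $\ell\mid n$, Zderzhikov and Shabanov [4] proved that the partition model is stochastically the fastest. The work closest to Problem 1 is that of Falgas-Ravry, Larsson and Markström [5]. Their Theorem 3.3(iii) shows that $T=(1+o(1))mL$ with high probability when $\ell=n^{o(1)}$, leaving an uncertainty of order $m\log\ell$.

Finer results are known for particular models. They include the batch model [5], [6], arcs on a circle [7], random sets in a fixed dimension [8], and the collection of $s$-sets through $r$-sets [9]. Aldous's Poisson clumping heuristic [10] suggests a Gumbel law when the last uncovered items form nearly independent clumps. Making it rigorous usually requires a description of the clumps, and none is available for a general model.

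**Problem 2. The Minimum Variance Problem.** Determine the smallest value of $\operatorname{Var}(T)$ over $\mathcal U_{n,\ell}$.

**Problem 3. The Maximum Variance Problem.** Determine the largest value of $\operatorname{Var}(T)$ over $\mathcal U_{n,\ell}$.

Aldous [11] controlled the fluctuations of a general coverage time through the time needed to cover, from scratch, the items collected in the last draw. In $\mathcal U_{n,\ell}$ this gives $\operatorname{Var}(T)=O(m^2\log n\log 2\ell)$. We know of no earlier sharp result for Problem 2 or Problem 3.

## III. General Tools for Fluctuations

Let each hyperedge be drawn at the times of its own Poisson process of rate $1/d$, independently of the others. Every item is then hit at rate $1$. Let $U_t$ be the set of items uncovered at time $t$, let $\tau$ be the first time at which $U_t$ is empty, and let $F(t)=\Pr[\tau\le t]$.

**Definition 1.** The *overlap* of two items is $\rho(u,v)=|\{e\in\mathcal H:u,v\in e\}|/d$.

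Note that $\sum_u\rho(u,v)=\ell$ for every $v$. The events $u\in U_t$ and $v\in U_t$ have covariance $c_t(u,v)=e^{-2t}(e^{\rho(u,v)t}-1)$. Convexity in $\rho$ gives
$$c_t(u,v)\le\rho(u,v)e^{-t},\qquad\text{and}\qquad c_t(u,v)\le4\rho(u,v)e^{-7t/4}\ \text{ if }\rho(u,v)\le\tfrac14. \tag{1}$$
The first lemma records standard moment estimates; compare [5].

**Lemma 1.** *Every $\mathcal H\in\mathcal U_{n,\ell}$ satisfies*
$$\operatorname{Var}|U_t|\le n\ell e^{-t},\qquad 1-ne^{-t}\le F(t)\le e^t/m, \tag{2}$$
$$\mathbb E[\tau]=\mathbb E[T]/m,\qquad \operatorname{Var}(\tau)-\operatorname{Var}(T/m)=\mathbb E[(\tau-T/m)^2]\le(L+1)/m. \tag{3}$$

*Proof.* Summing (1) bounds $\operatorname{Var}|U_t|$. Since $\mathbb E|U_t|=ne^{-t}$, the inequalities of Markov and Chebyshev give the bounds on $F$. Integrating the lower bound gives $\mathbb E[\tau]\le L+1$. Given $T$, the time $\tau$ is a sum of $T$ independent exponential variables of rate $m$. It therefore has conditional mean $T/m$ and conditional variance $T/m^2$, which gives (3). ∎

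We say that $\varphi:2^{[n]}\to\mathbb R$ has *increments at most* $(a_v)$ if $0\le\varphi(W\cup\{v\})-\varphi(W)\le a_v$ for all $W$ and $v$. The next lemma is a form of Newman's covariance inequality [13].

**Lemma 2.** *If $\varphi$ and $\psi$ have increments at most $(a_v)$ and $(b_v)$, then*
$$0\le\operatorname{Cov}(\varphi(U_t),\psi(U_t))\le\sum_{u,v}a_ub_v\,c_t(u,v).$$

*Proof.* The set $U_t$ is a monotone function of independent variables. By Harris's inequality [12], increasing functions of $U_t$ have nonnegative covariance. Put $\varphi_1(W)=\sum_{v\in W}a_v$ and $\psi_1(W)=\sum_{v\in W}b_v$. Then $\varphi_1-\varphi$ and $\psi_1-\psi$ are increasing, so
$$\operatorname{Cov}(\varphi_1,\psi_1)-\operatorname{Cov}(\varphi,\psi)=\operatorname{Cov}(\varphi_1-\varphi,\psi_1)+\operatorname{Cov}(\varphi,\psi_1-\psi)\ge0 .\qquad∎$$

For $B\subseteq[n]$, let $S_B(x)=\Pr[B\cap U_x\ne\emptyset]$. The following lemma replaces a description of the clumps. It says that at late times the survival probability of any small set decays at almost the same rate as that of a single item.

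**Lemma 3.** *For every nonempty $B$ and every $x>0$,*
$$1-\frac{\log|B|}{x}\le-\frac{S_B'(x)}{S_B(x)}\le1 .$$

*Proof.* We have $-S_B'(x)=\frac1d\sum_e\Pr[\emptyset\ne B\cap U_x\subseteq e]$. A nonempty set lies in at most $d$ hyperedges, which gives the upper bound.

For the lower bound we use a theorem of Birnbaum, Esary and Marshall [14]: if $S$ is the survival function of a monotone system of independent components with exponential lifetimes, then $-x^{-1}\log S(x)$ is nondecreasing. Here the components are the hyperedges, and a component fails when it is first drawn. Differentiating gives $-S_B'/S_B\ge-x^{-1}\log S_B$. It remains to use $S_B(x)\le|B|e^{-x}$. ∎

## IV. Problem 1: The Universal Limit Law

**Definition 2.** Two distinct items are *linked* if their overlap is at least $1/4$. The *clumps* of a set $W$ are the connected components of the graph of links induced on $W$. Let $K(t)$ be the expected number of clumps of $U_t$.

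**Theorem 1.** *There is an absolute constant $\delta_0>0$ with the following property. If $\delta:=\log(4\ell)/\log n\le\delta_0$, then every $\mathcal H\in\mathcal U_{n,\ell}$ satisfies*
$$\sup_y\left|\Pr\Big[\frac{T-\mathbb E[T]}{m}\le y\Big]-\Phi(y+\gamma)\right|=O(\delta),\qquad \operatorname{Var}(T)=\Big(\frac{\pi^2}6+O(\delta)\Big)m^2 .$$
*Moreover, the equation $K(t)=1$ has a largest solution $t^\circ\in[\log m-2,\,L]$, and*
$$\mathbb E[T]=m\big(t^\circ+\gamma+O(\delta)\big).$$

In this section $\delta_0\le1/1000$ is sufficiently small. This also forces $n$ to be large, because $L\ge(\log4)/\delta_0$. Put $\varepsilon=n^{-1/25}$.

We stop the process halfway and treat the items that remain as a new target. Belius [15] used a two-stage argument of this kind for random walks, where the remaining points are well separated. Here they need not be, and Lemma 3 deals with the resulting clumps.

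**Lemma 4.** *If $\delta\le\delta_0$, there is a continuous, piecewise smooth function $\Lambda:\mathbb R\to(0,\infty)$ such that*
$$1-7\delta\le-\Lambda'/\Lambda\le1\qquad\text{and}\qquad\sup_t|F(t)-e^{-\Lambda(t)}|\le\varepsilon .$$

*Proof.* Let $s=L/2$ and $I=[0.95L,1.05L]$. For $t\in I$ write $x=t-s$, so that $x\ge0.45L$. An item and the items linked to it number at most $4\ell=n^\delta$ in total.

*Step 1: the clumps at time $s$ are small.* Call $W$ *good* if $|W|\le2\sqrt n$ and each clump of $W$ has diameter at most $3$. Such a clump has at most $n^{3\delta}$ items.

A clump of larger diameter contains a shortest path $v_0,\dots,v_4$. The items $v_0,v_2,v_4$ are pairwise unlinked, so the hyperedges that meet them have total rate at least $3-3/4$. All three lie in $U_s$ with probability at most $n^{-9/8}$, and there are at most $n^{1+4\delta}$ such paths. Bounding $|U_s|$ by (2) and Chebyshev's inequality, we get
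$$\Pr[U_s\text{ is not good}]\le n^{4\delta-1/8}+n^{\delta-1/2}. \tag{4}$$

*Step 2: different clumps are nearly independent.* Let $W$ be good, with clumps $B_1,\dots,B_k$, and put $\Lambda_W(t)=\sum_iS_{B_i}(x)$. Let $A_i$ be the event $B_i\cap U_x\ne\emptyset$. By Lemma 2,
$$0\le\Pr\Big[\bigcap_{j\le i}A_j^c\Big]-\Pr\Big[\bigcap_{j<i}A_j^c\Big]\Pr[A_i^c]\le\sum_{u\in B_i}\ \sum_{v\in W\setminus B_i}c_x(u,v).$$
Items in different clumps are unlinked. Summing over $i$ and using (1), we see that $1-S_W(x)$ is within $4\ell|W|e^{-7x/4}$ of $\prod_i(1-S_{B_i}(x))$. This product differs from $e^{-\Lambda_W(t)}$ by at most $\sum_iS_{B_i}(x)^2\le n^{3\delta}|W|e^{-2x}$. Hence
$$\big|1-S_W(x)-e^{-\Lambda_W(t)}\big|\le n^{-1/4}. \tag{5}$$

*Step 3: the first stage has little effect on the outcome.* By the Markov property, $\mathbb E[1-S_{U_s}(x)]=F(t)$. The function $W\mapsto S_W(x)$ has increments at most $e^{-x}$. Lemma 2 and (2) give
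$$\operatorname{Var}(S_{U_s}(x))\le e^{-2x}\ell\sqrt n\le n^{\delta-0.4}.$$
Therefore
$$\Pr\big[\,|1-S_{U_s}(x)-F(t)|>n^{-0.1}\,\big]\le n^{\delta-0.2}. \tag{6}$$

*Step 4: the choice of $\Lambda$.* Take a grid in $I$ with mesh at most $n^{-0.1}$ and at most $Ln^{0.1}$ points. By (4), (6) and a union bound, some good $W$ satisfies $|1-S_W(x)-F(t)|\le n^{-0.1}$ at every grid point. Both $1-S_W$ and $F$ are nondecreasing and, by Lemma 3, $1$-Lipschitz. Together with (5), this gives $|F-e^{-\Lambda_W}|\le3n^{-0.1}$ on $I$.

By (2), $F(0.95L)\le n^{\delta-0.05}$ and $1-F(1.05L)\le n^{-0.05}$. In particular, $W$ is nonempty. Applying Lemma 3 to each of its clumps gives
$$1-\frac{3\delta}{0.45}\le-\frac{\Lambda_W'}{\Lambda_W}\le1\quad\text{on }I.$$
Let $\Lambda=\Lambda_W$ on $I$, and extend it continuously by $\Lambda'=-\Lambda$ outside $I$. The endpoint estimates and monotonicity bound the error outside $I$ by $\varepsilon$. ∎

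*Proof of Theorem 1.* Define $t_*$ by $\Lambda(t_*)=1$. Then $|F(t_*)-1/e|\le\varepsilon$, so (2) gives $\log m-1-O(\varepsilon)\le t_*\le L+1$.

*The distribution.* By Lemma 4, $e^{-\Lambda(t_*+y)}=\Phi(y')$ for some $y'$ between $(1-7\delta)y$ and $y$. Since $|u|\Phi'(u)$ is bounded,
$$\sup_y|F(t_*+y)-\Phi(y)|=O(\delta). \tag{7}$$

Let $\tau'$ be the solution of $-\log\Lambda(\tau')=Z$. It has distribution function $e^{-\Lambda}$, and $\tau'=t_*+Z+O(\delta|Z|)$. The distribution functions of $\tau$ and $\tau'$ differ by at most $\varepsilon$ on $[0,2L]$. Outside this interval, the tails of both variables at $t$ are $O(e^{-|t-L|/3})$. Their means and variances therefore differ by $O(L^2\varepsilon)=O(\delta)$, and so
$$\mathbb E[\tau]=t_*+\gamma+O(\delta),\qquad\operatorname{Var}(\tau)=\pi^2/6+O(\delta).$$
By (3), the same estimates hold for $T/m$. Also by (3), $\Pr[|\tau-T/m|>n^{-1/8}]\le n^{-1/4}$. With (7), this proves the first two claims.

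*The mean.* It remains to show that $t^\circ=t_*+O(\varepsilon)$. Fix $t\in[t_*-1,1.05L]\subseteq I$. Then $\Lambda(t)\le e$, so $F(t)\ge1/20$, and (2) gives $ne^{-t}\le20\ell$.

Let $\mathcal E$ be the event that $U_s$ is good and the deviation in (6) is at most $n^{-0.1}$. Its complement has probability at most $n^{-0.1}$. Since $\mathbb E|U_s|^2\le2n$, the contribution of $\mathcal E^c$ to $K(t)$ is at most
$$e^{-x}\,\mathbb E\big[|U_s|;\mathcal E^c\big]\le\sqrt2\,ne^{-t}\,n^{-0.05}=O(\varepsilon).$$

On $\mathcal E$, the conditional expected number of clumps of $U_s$ that meet $U_t$ is $\Lambda_{U_s}(t)$. By (5) and Lemma 4, this equals $\Lambda(t)+O(\varepsilon)$. A clump of $U_s$ may split by time $t$. The number of extra clumps so created is at most the number of unlinked pairs in $U_t$ at distance at most $3$ in the graph of links. The expected number of these pairs is at most $n^{1+3\delta}e^{-7t/4}\le\varepsilon$.

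Thus $K(t)=\Lambda(t)+O(\varepsilon)$ on $[t_*-1,1.05L]$. The function $K$ is continuous, $K(t_*-1)>1$, and $K(t)\le ne^{-t}<1$ for $t>L$. So the largest solution $t^\circ$ exists and lies in $[t_*-1,L]$. It satisfies $\Lambda(t^\circ)=1+O(\varepsilon)$, which gives $t^\circ=t_*+O(\varepsilon)$. ∎

We now evaluate the mean in the three examples, for $\ell=n^{o(1)}$.

**Example 1 (continued).** In the partition model $K(t)=me^{-t}$, so $t^\circ=\log m$. In the batch model no two items are linked, so $t^\circ=\log n$.

**Example 2 (continued).** Let $\ell\ge2$. Adjacent items are linked, and linked items are at distance less than $\ell$. If two items at distance less than $\ell$ are uncovered, then so is every item between them. Hence the clumps are the maximal uncovered runs, and $K(t)=ne^{-t}(1-e^{-t/\ell})+e^{-mt}$. Since $t^\circ=(1+o(1))L$,
$$\mathbb E[T]=m\big(\log n+\log(1-n^{-1/\ell})+\gamma+o(1)\big).$$

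**Example 3 (continued).** Let $r=o(k)$, so that $\ell=n^{o(1)}$. For $v\ne0$, choose $i$ with $v_i=1$. The intersection of the balls around $0$ and $v$ is invariant under adding $v$, so half of its points have $i$th bit equal to $1$. At most $\ell r/k$ points of the ball around $0$ have this property. Hence $\rho(0,v)\le2r/k$. For large $k$ there are no links, and $\mathbb E[T]=m(k\log2+\gamma+o(1))$.

**Observation 1.** For $\ell=n^{o(1)}$, comparing expectations, as in the conjectures of [1], also compares distributions. If two models in $\mathcal U_{n,\ell}$ satisfy $\mathbb E[T_1]\le\mathbb E[T_2]$, then $\Pr[T_1\le k]\ge\Pr[T_2\le k]-O(\delta)$ for every $k$.

## V. Problem 2: The Minimum Variance

When $\ell$ is large, the decomposition of Section IV is unavailable. One side of its conclusion nevertheless holds for all $\ell=o(n)$, and we prove it by counting minimal recovery sets.

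For $W\subseteq[n]$, let $\alpha_j(W)$ be the number of sets of $j$ hyperedges that cover $W$ and have no proper subset covering $W$. The next lemma is the classical branching bound for minimal transversals (see [16]).

**Lemma 5.** *For every $W$, we have $\sum_{j\ge0}\alpha_j(W)d^{-j}\le1$.*

*Proof.* Build a random cover of $W$ by repeatedly taking its smallest uncovered item and adding one of the $d$ hyperedges through that item, chosen uniformly. For a minimal cover $\mathcal R$, some run of this procedure uses only members of $\mathcal R$. By minimality the run outputs $\mathcal R$ itself, and its probability is $d^{-|\mathcal R|}$. Different outputs are disjoint events. ∎

Let $F_k=\Pr[T\le k]$, and let $Q(a)=\min\{k:F_k\ge a\}$ be the quantile function of $T$.

**Theorem 2.** *For every sequence of models in $\mathcal U_{n,\ell}$ with $\ell=o(n)$, and all fixed $0<a<b<1$,*
$$\liminf\frac{Q(b)-Q(a)}{m}\ge\Phi^{-1}(b)-\Phi^{-1}(a).$$
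*Consequently, $\operatorname{Var}(T)\ge(\pi^2/6-o(1))m^2$. For $\ell\mid n$, the partition model attains this variance asymptotically.*

*Proof.* Suppose that the first $k$ draws cover $[n]$. Call one of them *essential* if the other $k-1$ do not cover $[n]$, and let $X$ be the number of essential draws. In the spirit of the coding lemma of Paturi, Pudlák and Zane [17], we show that covers with many essential draws are unlikely.

Let $V_i$ be the set of items uncovered after $i$ draws. The first $k$ draws cover $[n]$ with the last $j$ of them essential exactly when those $j$ draws are distinct and form a minimal cover of $V_{k-j}$. By exchangeability,
$$\mathbb E\Big[\binom Xj;\,T\le k\Big]=\binom kj\frac{j!}{(md)^j}\,\mathbb E[\alpha_j(V_{k-j})]\le\Big(\frac km\Big)^jd^{-j}\,\mathbb E[\alpha_j(V_{k-j})].$$

Each member of a minimal cover of $V_{k-j}$ contains an item of $V_{k-j}$ that lies in no other member. If the next $j$ draws miss these $j$ items, the cover is also a minimal cover of $V_k$. Thus $\mathbb E[\alpha_j(V_k)]\ge(1-j^2/m)\,\mathbb E[\alpha_j(V_{k-j})]$. For $J\le k$ with $J^2<m$, Lemma 5 now gives
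$$\sum_{j=0}^J\Big(\frac mk\Big)^j\,\mathbb E\Big[\binom Xj;\,T\le k\Big]\le\frac1{1-J^2/m}.$$

Suppose that $F_k\ge a$, and put $h_k=m(F_k-F_{k-1})/F_k$. By exchangeability, $h_k=\frac mk\,\mathbb E[X\mid T\le k]$. We have $\binom Xj\ge(X-J)_+^j/j!$ for $j\le J$, so Jensen's inequality gives
$$F_k\sum_{j=0}^J\frac{(h_k-Jm/k)_+^j}{j!}\le\frac1{1-J^2/m}. \tag{8}$$

In continuous time, the $k$th draw occurs by time $2k/m$ with probability at least $1/2$, independently of $T$. So $F(2k/m)\ge a/2$, and (2) gives $k/m\ge\frac12\log(am/2)$. Take $J=\lfloor\sqrt{\log m}\rfloor$. Then $J\to\infty$, while $Jm/k$ and $J^2/m$ tend to $0$. The term $j=1$ in (8) shows that $h_k$ is bounded, so the sum equals $e^{h_k}+o(1)$. Therefore
$$F_k-F_{k-1}\le\frac{F_k\log(1/F_k)+o(1)}{m},$$
uniformly over all $k$ with $F_k\ge a$.

In particular, $F_{Q(a)}\to a$ and $F_{Q(b)}\to b$. The derivative of $\Phi^{-1}$ at $u$ is $1/(u\log(1/u))$. Hence
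$$\Phi^{-1}(F_k)-\Phi^{-1}(F_{k-1})\le\frac{1+o(1)}m\qquad\text{for }Q(a)<k\le Q(b).$$
Summing over $k$ proves the first claim.

Finally, $\operatorname{Var}(T)=\iint_{0<a<b<1}(Q(b)-Q(a))^2\,da\,db$, and the same formula with $\Phi^{-1}$ in place of $Q$ gives $\pi^2/6$. Fatou's lemma yields the variance bound, and Example 1 shows that it is attained. ∎

## VI. Problem 3: The Maximum Variance

Let $w=\log(\ell^2/n)=\log\ell-\log m$, and define
$$\sigma=\tfrac12\Big(w+\sqrt{w^2+4L}\Big),\qquad\text{so that}\qquad w=\sigma-L/\sigma. \tag{9}$$
Since $|w|\le L$ and $L\ge\log2$, we have $1/2\le\sigma\le L+1$. Up to absolute constant factors,
$$\sigma\asymp\begin{cases}L/|w|,&w\le-\sqrt L,\\ \sqrt L,&|w|\le\sqrt L,\\ w,&w\ge\sqrt L.\end{cases}$$

### A. The Upper Bound

We use the global hypercontractivity of Keevash, Lifshitz, Long and Minzer [18]. Give $\{0,1\}^N$ the product measure of bias $q\le1/2$. For a function $g$, let $g^{\le r}$ be the part of its Fourier expansion of degree at most $r$. For a set $S$ of coordinates, let
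$$I_S(g)=\mathbb E\Big[\Big(\sum_{x\in\{0,1\}^S}(-1)^{|S|-|x|}g_{S\to x}\Big)^2\Big],$$
where $g_{S\to x}$ is $g$ with the coordinates in $S$ fixed to $x$. Lemmas 3.6 and 3.7 of [18] (arXiv numbering) state that if $I_S(g)\le\theta$ for all $|S|\le r$, including $S=\emptyset$, then
$$\|g^{\le r}\|_4\le5^{3r/4}\,\theta^{1/4}\,\|g^{\le r}\|_2^{1/2}. \tag{10}$$
The next proof applies (10) to derivatives, following the sharp threshold argument of [18].

**Lemma 6.** *For every $\mathcal H\in\mathcal U_{n,\ell}$ and every $t>\log\ell$,*
$$F'(t)\ge\frac{t-\log\ell}{16\,t}\,F(t)\big(1-F(t)\big).$$

*Proof.* Each hyperedge is drawn by time $t$ independently, with probability $q=1-e^{-t/d}$. Replacing every hyperedge by the same number of copies increases $d$ without changing $F$, so we may assume that $q\le1/2$. Let $f$ be the indicator of coverage, with one coordinate for each hyperedge, and let $g_e=f_{e\to1}-f_{e\to0}\in\{0,1\}$. Put $y=t-\log\ell$ and $r=\lfloor y/12\rfloor$.

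Let $|S|\le r$. The alternating sum in $I_S(g_e)$ has absolute value at most $2^r$. It vanishes unless some item of $e$ lies in no drawn hyperedge outside $S\cup\{e\}$. This event has probability at most $\ell e^{-t}(1-q)^{-r-1}\le2^{r+1}e^{-y}$. So (10) applies to $g_e$ with $\theta=2\cdot8^re^{-y}$.

By Hölder's inequality, $\|g_e^{\le r}\|_2^2=\langle g_e,g_e^{\le r}\rangle\le\mathbb E[g_e]^{3/4}\|g_e^{\le r}\|_4$. Combining this with (10) gives
$$\|g_e^{\le r}\|_2^2\le5^r\theta^{1/3}\,\mathbb E[g_e]\le2^{1/3}10^{y/12}e^{-y/3}\,\mathbb E[g_e]\le\frac4y\,\mathbb E[g_e].$$

For $e\notin S$ we have $\hat f(S\cup\{e\})=\sqrt{q(1-q)}\,\hat g_e(S)$. Splitting the Fourier expansion of $g_e$ at degree $r$, we obtain
$$F(1-F)=q(1-q)\sum_e\sum_S\frac{\hat g_e(S)^2}{|S|+1}\le\Big(\frac4y+\frac{12}y\Big)\,q(1-q)\sum_e\mathbb E[g_e].$$
Finally, $F'(t)=\frac{1-q}d\sum_e\mathbb E[g_e]$ and $q\le t/d$. ∎

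**Theorem 3.** *For all $1\le\ell<n$ and every $\mathcal H\in\mathcal U_{n,\ell}$,*
$$\sqrt{\operatorname{Var}(T)}\le120\,\sigma m .$$

*Proof.* Let $t_0=\log m+\sigma$. By (9), $t_0=\log\ell+L/\sigma$, and also $t_0\le2L+1\le4L$. For $t\ge t_0$, Lemma 6 shows that $\log\frac F{1-F}$ has derivative at least $1/(64\sigma)$. Hence $\max(\tau,t_0)$ is a $64\sigma$-Lipschitz function of $\log\frac{F(\tau)}{1-F(\tau)}$. The latter is a standard logistic variable, with standard deviation $\pi/\sqrt3$.

By (2), $\Pr[\log m-\tau>y]\le e^{-y}$, so $\|(t_0-\tau)_+\|_2\le\sigma+\sqrt2$. Since $\tau=\max(\tau,t_0)-(t_0-\tau)_+$, its standard deviation is at most
$$64\sigma\pi/\sqrt3+\sigma+\sqrt2\le120\sigma .$$
By (3), the standard deviation of $T/m$ is no larger. ∎

### B. Models with Large Fluctuations

The construction below contains blocks that are drawn whole only at a small rate $\kappa$. The other draws cover these blocks piecemeal, and too slowly to matter. The coverage time is then close to a maximum of exponential variables of rate $\kappa$. This combines the ideas of the tribes function [19] and of the collector with a lottery [5, Example 2.3], within the constraints of $\mathcal U_{n,\ell}$.

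Let $n\to\infty$ with $\ell\mid n$ and $L^2\le\ell<n$. Put
$$j=1+\lceil3L/\log m\rceil,\qquad Y=[m]^{j-1},\qquad\nu=\log m+2\log L .$$
Then $j=O(L)$ and $|Y|\ge n^3$. Arrange the items in an array with $m$ rows and $\ell$ columns. The first $j$ columns are *tag* columns. The other $b=\ell-j\ge\ell/2$ columns form the *body*.

Choose $Y_0\subset Y$ whose density $\kappa\in(0,1)$ satisfies $\kappa\nu\le\log m$. Let $R=\lceil e^{\kappa\nu}\rceil$, so that $2\le R\le m$. For each $y\in Y$ and each body column $c$, choose a permutation $\pi_{y,c}$ of $[m]$ that fixes every $i\ge R$. For $y\in Y_0$, take the identity.

For $(i,y)\in[m]\times Y$, the hyperedge $e(i,y)$ has one item in each column. Its rows in the tag columns are $i,y_1,\dots,y_{j-1}$, and its row in body column $c$ is $\pi_{y,c}(i)$. The tags make these hyperedges distinct, and every item has degree $|Y|$. The model therefore belongs to $\mathcal U_{n,\ell}$.

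**Lemma 7.** *Let $\Delta=\log\ell-(1-\kappa)\nu$. Suppose that $\Delta\to\infty$ and that $z=z(n)\ge0$ satisfies $(z+1)/\kappa\le\Delta/6$. Then the permutations can be chosen so that, uniformly for $0\le t\le u:=(\log R+z)/\kappa$,*
$$-O(e^{\nu-t}/L)\le F(t)-(1-e^{-\kappa t})^R\le o(1).$$

*Proof.* For $i<R$, call a draw of $e(i,y)$ *straight* if $y\in Y_0$ and *scrambled* otherwise. The probability that every row $i<R$ has had a straight draw by time $t$ is $(1-e^{-\kappa t})^R$.

If this happens and all tag items are covered, then everything is covered. Indeed, for $i\ge R$, any draw that covers the first tag of row $i$ covers the body of that row. Some tag item is uncovered with probability at most $jme^{-t}=O(e^{\nu-t}/L)$. This proves the lower bound for every choice of permutations.

For the upper bound, let $\eta$ be the probability that the scrambled draws up to time $u$ cover the body of a uniformly random row in $[R]$. If some rows in $[R]$ have had no straight draw by time $t$, pick one of them at random. This row is uniform in $[R]$ and independent of the scrambled draws, and only scrambled draws can have touched its body. Hence $F(t)\le(1-e^{-\kappa t})^R+\eta$.

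For $y\notin Y_0$, choose the $\pi_{y,c}$ independently and uniformly among the allowed permutations. It suffices to show that the average of $\eta$ over this choice tends to $0$.

The number $M$ of scrambled draws up to time $u$ is Poisson with mean $(1-\kappa)Ru$. Put $\omega=(z+1)/\kappa$. Then $u\le\nu+\omega=O(L)$. Two scrambled draws share their value of $y$ with probability at most $(Ru)^2/|Y|=o(1)$. When no two do, each body item of a given row in $[R]$ is missed with probability $(1-1/R)^M\ge e^{-M/(R-1)}$, independently across columns. So the average of $\eta$ is at most
$$o(1)+\mathbb E\big[\exp(-be^{-M/(R-1)})\big].$$

Since $R-1\ge R/2\ge e^{\kappa\nu}/2$,
$$\frac u{R-1}\le\frac{2(\kappa\nu+z+1)e^{-\kappa\nu}}\kappa\le2\omega .$$
Thus $M/(R-1)$ has mean at most $(1-\kappa)\nu+3\omega\le\log\ell-\Delta/2$ and variance at most $4\omega\le\Delta$. By Chebyshev's inequality, it is at most $\log\ell-\Delta/4$ with probability $1-o(1)$. In that case $be^{-M/(R-1)}\ge e^{\Delta/4}/2\to\infty$. ∎

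**Theorem 4.** *There is an absolute constant $c>0$ such that, whenever $\ell\mid n$ and $\ell<n$, some $\mathcal H\in\mathcal U_{n,\ell}$ satisfies $\sqrt{\operatorname{Var}(T)}\ge c\,\sigma m$.*

*Proof.* In the partition model, the wait for the last block is independent of the earlier waits and has variance $m(m-1)\ge m^2/2$. This settles every bounded range of $\sigma$. It therefore suffices to find one constant that works eventually along every sequence with $\sigma\to\infty$.

Along such a sequence $n\to\infty$ and $w\ge-o(L)$, so eventually $\ell\ge n^{1/3}\ge L^2$. Choose $Y_0$ with $100/\sigma\le\kappa\le101/\sigma$, and take $z=1$. By (9),
$$\Delta\ge\sigma-L/\sigma+\kappa\log m-2\log L .$$
There are two cases.

- If $\log m\ge L/4$, then $\Delta\ge\sigma+24L/\sigma-2\log L\ge\sigma/2$. Also $\kappa\nu=o(\log m)$ and $(L+1)/m=o(1)$.
- If $\log m<L/4$, then $\sigma\ge w>L/2$, so $\Delta\ge\sigma-2-2\log L\ge\sigma/2$. Also $\kappa=O(1/L)$, so again $\kappa\nu=o(\log m)$.

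In both cases Lemma 7 applies, and $(L+1)/m=o(\sigma^2)$. With $t_1=(\log R)/\kappa\ge\nu$, we get
$$F(t_1)\ge(1-1/R)^R-o(1)\ge\tfrac14-o(1),\qquad F(t_1+1/\kappa)\le e^{-1/e}+o(1).$$
Hence, eventually,
$$\operatorname{Var}(\tau)\ge\kappa^{-2}F(t_1)\big(1-F(t_1+1/\kappa)\big)\ge0.07\,\kappa^{-2}.$$
By (3), $\operatorname{Var}(T/m)\ge0.06\,(\sigma/101)^2$ for all sufficiently large $\sigma$. ∎

The same construction shows that the range of Theorem 1 cannot be extended.

**Theorem 5.** *Fix $\beta,\kappa_0\in(0,1)$ with $\kappa_0>(1-2\beta)/(1-\beta)$. If $n\to\infty$ with $\ell\mid n$ and $\ell=n^{\beta+o(1)}$, then there are models in $\mathcal U_{n,\ell}$ and numbers $t_n$ such that $T/m-t_n$ converges in distribution to $Z/\kappa_0$.*

*Proof.* Choose $Y_0$ with $\kappa\to\kappa_0$. Then eventually $\kappa\nu\le\log m$, and
$$\Delta=\big(\beta-(1-\kappa_0)(1-\beta)+o(1)\big)L,$$
where the constant is positive. So Lemma 7 applies with $z=\sqrt L$. Let $t_n=(\log R)/\kappa$. Since $R\to\infty$, for each fixed $y$ we get
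$$F(t_n+y/\kappa)=(1-e^{-y}/R)^R+o(1)\to\Phi(y).$$
By (3), $\tau-T/m\to0$ in probability. ∎

**Remark 1.** Take $\kappa_0=1-\beta$. Comparing interquartile ranges shows that the distribution function of $Z/\kappa_0$ differs somewhere from any given translate of $\Phi$ by at least an absolute constant times $\beta$. Thus the linear dependence on $\delta$ in the first estimate of Theorem 1 is optimal.

## VII. Future Work

Theorems 3 and 4 determine the maximum variance only up to a constant factor. For $\ell=n^{\beta+o(1)}$ with $\beta<1/2$, Theorem 5 suggests the exact constant, and together with Fatou's lemma it proves the lower bound in the following statement.

**Conjecture 1.** *Let $0<\beta<1/2$, $\ell\mid n$ and $\ell=n^{\beta+o(1)}$. Then*
$$\max_{\mathcal H\in\mathcal U_{n,\ell}}\operatorname{Var}(T)=\Big(\frac{\pi^2}6+o(1)\Big)\Big(\frac{1-\beta}{1-2\beta}\Big)^2m^2 .$$

Our constructions use $\ell\mid n$, whereas the general bounds in Theorems 1–3 do not. We expect that this restriction can be removed. It is also open which limit laws occur when $\beta>0$, and whether the partition model minimizes the variance exactly for finite $n$.

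Finally, sequencing often requires each position to be read several times. It would be useful to know for which of the demand vectors considered in [1] the limit law remains independent of the model.

## References

[1] Y. Grunbaum and E. Yaakobi, "General coverage models: Structure, monotonicity, and shotgun sequencing," arXiv preprint, Oct. 2025.

[2] P. Erdős and A. Rényi, "On a classical problem of probability theory," *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, vol. 6, 1961.

[3] D. Bar-Lev, O. Sabary, R. Gabrys, and E. Yaakobi, "Cover your bases: How to minimize the sequencing coverage in DNA storage systems," *IEEE Trans. Inf. Theory*, vol. 71, 2025.

[4] N. I. Zderzhikov and D. A. Shabanov, "Extremal distributions for $(a:b)$-cuts in hypergraphs and the coupon collector's problem with group drawings," arXiv:2611.38970, 2026.

[5] V. Falgas-Ravry, J. Larsson, and K. Markström, "Speed and concentration of the covering time for structured coupon collectors," arXiv:1601.04455, 2016.

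[6] D. Berend and T. Sher, "Asymptotic results for uniform group drawing in the coupon collector's problem," arXiv:2605.06953, 2026.

[7] L. Flatto, "A limit theorem for random coverings of a circle," *Israel J. Math.*, vol. 15, 1973.

[8] S. Janson, "Random coverings in several dimensions," *Acta Math.*, vol. 156, 1986.

[9] S. Athreya, S. Mukherjee, and S. S. Mukherjee, "On a generalisation of the coupon collector problem," arXiv:2304.01145, 2023.

[10] D. Aldous, *Probability Approximations via the Poisson Clumping Heuristic*. Springer, 1989.

[11] D. Aldous, "Threshold limits for cover times," *J. Theoret. Probab.*, vol. 4, 1991.

[12] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[13] C. M. Newman, "Normal fluctuations and the FKG inequalities," *Comm. Math. Phys.*, vol. 74, 1980.

[14] Z. W. Birnbaum, J. D. Esary, and A. W. Marshall, "A stochastic characterization of wear-out for components and systems," *Ann. Math. Statist.*, vol. 37, 1966.

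[15] D. Belius, "Gumbel fluctuations for cover times in the discrete torus," *Probab. Theory Related Fields*, vol. 157, 2013.

[16] Z. Tuza, "Inequalities for minimal covering sets in set systems of given rank," *Discrete Appl. Math.*, vol. 51, 1994.

[17] R. Paturi, P. Pudlák, and F. Zane, "Satisfiability coding lemma," *Chicago J. Theoret. Comput. Sci.*, 1999.

[18] P. Keevash, N. Lifshitz, E. Long, and D. Minzer, "Hypercontractivity for global functions and sharp thresholds," *J. Amer. Math. Soc.*, vol. 37, 2024; arXiv:1906.05568.

[19] M. Ben-Or and N. Linial, "Collective coin flipping, robust voting schemes and minima of Banzhaf values," in *Proc. 26th IEEE Symp. Foundations of Computer Science*, 1985.
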